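# An Asymptotically Exact Feasibility Condition for Dynamic Personalized $w$-Event Privacy with Long Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under dynamic personalized $w$-event privacy, users keep declaring windows and budgets, and a curator must decide online which shared releases are still feasible. Existing mechanisms decide by adding up per-slot charges. We give a condition that applies to arbitrary mechanisms. For every choice of a group of users in each slot, the Shannon capacities of the release rules for these groups must sum to at most the cost of covering the groups by declared windows.

Suppose that windows have length at most $w$ and are declared by their first slot, and that rules depend only on the $d$-cell histograms of $m$ classes of the $n$ users. Suppose also that no single capacity exceeds a fraction $\Lambda/w$ of the group's minimum budgets. If $w\ge\mathrm{poly}(\Lambda md/\gamma)\log n$, one zero-delay mechanism reproduces every sequence of rules that satisfies the condition, within total variation $\gamma$ per slot. It meets every requirement under pure differential privacy, with budgets enlarged by $1+\gamma$. Budgets may be arbitrarily small, and rules and requirements may be chosen adaptively. Conversely, for non-adaptive sequences with a finite output set, the condition is necessary up to a slack that vanishes with $\gamma$. As a consequence, budget division can waste a factor $\Omega(\log w)$ even for a single count. The mechanism is not computationally efficient.

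**Keywords** Differential privacy · Stream data · Event privacy · Personalized privacy · Channel capacity

## 1 Introduction

A service that publishes statistics forever cannot hide each user's whole history at a useful accuracy. Kellaris et al. [1] therefore proposed $w$-event privacy, which protects any $w$ consecutive slots. Du et al. [2] let every user choose her own windows and budgets and revise them over time. They identified the resulting *online feasibility problem*: one shared release must respect many overlapping requirements while later ones are still unknown.

Their solution is budget division. Each slot charges each user, and the charges inside a window must fit its budget. This suffices for privacy, but privacy itself constrains only the distribution of the published sequence. We ask which sequences of releases are really feasible.

**Example 1.** A platform reports, on request, how many drivers are in a district. Every driver has budget $\mathcal E$ per $w$ slots. If $\nu$ requests per window were known in advance, noise of order $\nu/\mathcal E$ would suffice. Without this knowledge, the distribution methods of [1, 2] halve the remaining budget, so the $j$-th answer has noise of order $2^j/\mathcal E$. One would like $j/\mathcal E$, but the charges $\mathcal E/j$ form a divergent series.

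Now consider $k$ drivers acting together. Under Gaussian noise of order $j/\mathcal E$, they visibly affect only the first $O(k\mathcal E)$ answers. In total they can transmit $O(k\mathcal E)$ nats, which is the order that group privacy allows. Early answers strain small groups and late answers strain large ones, yet budget division adds all these costs together.

*Challenges.* Three obstacles separate this observation from a private mechanism.

(1) **Small Budgets.** Capacity is an average. Pure privacy must hold for every output and for one user, whose budget may be far below any additive error in a coding argument.

(2) **Zero Delay.** A distribution on whole output sequences cannot be repaired after part of the sequence has been published.

(3) **Dynamic Requirements.** The mechanism does not know which groups later rules will strain, or which windows will be declared.

*Contributions.*

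- We introduce a capacity condition. For long windows, and for histogram rules that are moderate in the sense of Definition 5, it is sufficient up to a factor $1+\gamma$ in the budgets. For non-adaptive instances with finitely many outputs it is also necessary, up to a vanishing slack (Section 4).
- We prove sufficiency by constructing the Capacity Filter Mechanism (CFM), which has zero delay and satisfies pure privacy (Section 5).
- For subexponential populations, we attain the noise level of Example 1 from the $w^{1-c_0}$-th answer onward, where $c_0>0$ is a constant. Every budget-division mechanism needs $\Omega(\log w)$ times more budget to do so (Section 6).

## 2 Related Work

### 2.1 Data Stream Estimation under Differential Privacy

Budget Distribution and Budget Absorption [1] were extended to personalized and dynamic requirements in [2], using the sampling mechanism of Jorgensen et al. [3]. These works bound the errors of particular mechanisms and do not characterize feasibility. When pure mechanisms are run unchanged, adding their budgets is tight in general [4], and it remains valid for adaptively chosen budgets [5]. We avoid that barrier by changing the joint distribution of the outputs slightly.

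### 2.2 Differential Privacy and Information

Pure privacy bounds mutual information [6, 7], and our necessity proof is this standard argument. Cuff and Yu [8] define privacy through the capacity available to one user, and observe that it does not control groups. Our condition involves all groups. Its form is inspired by the reverse Shannon theorem [9], in which capacity is the communication cost of simulating a channel.

### 2.3 Conversion to Pure Differential Privacy

Borgs et al. [10] extend a private mechanism from a subset of inputs at twice the budget. Lin et al. [11] purify a completed output by post-processing. The closest technique is that of Fitzsimons [12], who uses an envelope of likelihoods over all databases and bounds it by Maurey's sampling method. We use both devices. Zou [13] obtains pure privacy for query release by smoothing the input. Our backward recursion is a sequential Shtarkov sum [14], and retiring individual users comes from [15, 16].

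To our knowledge, no earlier conversion works with zero delay under overlapping dynamic requirements while losing only a factor $1+\gamma$ against a necessary condition.

## 3 Problem Settings

Logarithms are natural. We write TV for total variation distance, and $\mathrm{clip}(u)=\min(1,\max(0,u))$.

### 3.1 Data Stream

Users $u_1,\dots,u_n$ are divided into $m$ fixed public classes. At slot $t$, user $u_i$ holds $x_{i,t}\in[d]$. These values form the database $x_t$. The stream $x=(x_1,x_2,\dots)$ is arbitrary but fixed in advance.

**Definition 1 (Release Rule).** A rule $W$ maps each database to a distribution on a countable set $\mathcal Y$, and depends only on the histograms of the $m$ classes. For $S\subseteq[n]$, its capacity $\mathrm{Cap}_W(S)$ is the maximum of $I(X;Y)$, where $Y\sim W(X)$ and $X$ is a random database that is constant outside $S$.

A rule need not be differentially private. Capacity is monotone in $S$ and depends only on how many members $S$ has in each class.

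### 3.2 Personalized Privacy Requirement

A *requirement* $(i,I,\mathcal E)$ consists of a user, a window $I$ of consecutive slots, and a budget. Two streams are *neighbors* for it if they differ only in the values of $u_i$ inside $I$.

At the start of slot $t$, an *instance* names a rule $W_t$ and finitely many requirements whose windows start at $t$ or later. These choices are functions of the earlier outputs. The instance is *non-adaptive* if they ignore those outputs. The mechanism then reads $x_t$ and immediately publishes $r_t\in\mathcal Y\cup\{\bot\}$, where $\bot$ is a null publication.

**Definition 2 (Privacy).** A mechanism is *$\alpha$-private* if
$$\Pr[o\mid x]\le e^{\alpha\mathcal E}\Pr[o\mid\tilde x]$$
for every finite output sequence $o$, every requirement $(i,I,\mathcal E)$ declared along $o$, and all neighbors $x,\tilde x$ for it.

**Scope of Protection.** As in [2], the curator is trusted and requirements are public. The model includes the fixed and forward requirements of [2], and backward requirements announced in advance. It excludes windows declared after they have begun.

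### 3.3 Online Feasibility

**Definition 3 (Faithfulness).** A mechanism is *$\gamma$-faithful* if, for every stream and every $t$, the law of $(r_1,\dots,r_t)$ is within TV distance $\gamma$ of the law obtained by replacing $r_t$ with a fresh draw from $W_t(x_t)$.

Thus any per-slot accuracy guarantee of the rules carries over, with additional failure probability $\gamma$. The problem is to determine which instances admit a private and faithful mechanism.

## 4 Feasibility Conditions

### 4.1 The Capacity Condition

For a set $T$ of slots, let $\mathrm{Cov}_i(T)$ be the least total budget of requirements of $u_i$ whose windows cover $T$. It is $0$ for empty $T$, and $\infty$ if no cover exists. Write $\mathrm{Cap}_t=\mathrm{Cap}_{W_t}$.

**Definition 4 (Capacity Condition).** The condition holds with slack $\delta\ge0$ if, along every output sequence, every finite set $T$ of slots and all groups $(S_t)_{t\in T}$ satisfy
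$$\sum_{t\in T}\big(\mathrm{Cap}_t(S_t)-\delta\big)\le\sum_{i=1}^n\mathrm{Cov}_i\big(\{t\in T:i\in S_t\}\big).\tag{1}$$

The curator can enforce (1) online. It involves only public information, later declarations cannot affect it for past slots, and a constant rule always preserves it.

Budget division is a special case. If $W_t$ is $\epsilon_{i,t}$-private for each $u_i$, then $\mathrm{Cap}_t(S)\le\sum_{i\in S}\epsilon_{i,t}$. Whenever this inequality holds and the charges fit every window, (1) follows with $\delta=0$.

**Definition 5 (Moderate Instance).** Fix budget floors $E_i>0$, equal within each class, and $\Lambda\ge1$. A rule is *moderate* if
$$\mathrm{Cap}_W(S)\le\frac\Lambda w\sum_{i\in S}E_i\quad\text{for all }S.$$
An instance is *$\Lambda$-moderate* if, along every output sequence, all rules are moderate and every requirement $(i,I,\mathcal E)$ has $|I|\le w$ and $\mathcal E\ge E_i$.

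Informally, one slot may use up to $\Lambda$ average shares of a budget floor.

### 4.2 Analysis

**Theorem 1 (Sufficiency).** There is an absolute constant $c_1$ with the following property. Let $\gamma\in(0,1)$, $\Theta=(2\Lambda md/\gamma)^{c_1}$ and $w\ge\Theta\ln(2n)$. Then CFM is $(1+\gamma)$-private and $\gamma$-faithful on every $\Lambda$-moderate instance that satisfies the capacity condition with slack $1/\Theta$.

CFM knows the classes, floors and parameters in advance, but no future rule or requirement. Theorem 1 is proved in Section 5.

**Theorem 2 (Necessity).** Let $\mathcal Y$ be finite and $\gamma\le1/2$. If a non-adaptive instance has a $1$-private, $\gamma$-faithful mechanism, then the capacity condition holds with slack $\delta=h_2(\gamma)+\gamma\ln|\mathcal Y|$, where $h_2$ is binary entropy.

*Proof.* For $t\in T$, draw $X_t$ independently from a distribution attaining $\mathrm{Cap}_t(S_t)$. Fix all other databases. Any realization can be turned into any other by changing one covering window at a time. Hence the log-likelihood ratios of the outputs $r$, and therefore $I(X;r)$, are at most the right side of (1). By independence, $\sum_tI(X_t;r_t)\le I(X;r)$.

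Faithfulness lets us couple $r_t$ with $Y_t\sim W_t(X_t)$ so that they differ with probability at most $\gamma$. Fano's inequality gives
$$\mathrm{Cap}_t(S_t)\le I(X_t;r_t)+H(Y_t\mid r_t)\le I(X_t;r_t)+\delta.\qquad\square$$

Letting $\gamma$ tend to zero slowly gives a characterization.

**Corollary 1.** Fix $m$, $d$, $\Lambda$ and a finite $\mathcal Y$. Consider a sequence of non-adaptive $\Lambda$-moderate instances with $w/\ln(2n)\to\infty$. They have $(1+o(1))$-private, $o(1)$-faithful mechanisms if and only if the capacity condition holds with slack $o(1)$ after the budgets are multiplied by some $1+o(1)$.

Neither moderation nor the logarithmic lower bound on $w$ can be dropped from Theorem 1.

**Proposition 1.** For every $\alpha\ge1$ there is a $d$ such that, for every $w$, some instances satisfy the capacity condition with zero slack but have no $\alpha$-private, $1/2$-faithful mechanism. One such instance is $1$-moderate and has $\ln n=O(w)$. Another has $n=8d$.

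The proof is in Appendix 8.7.

## 5 Capacity Filter Mechanism

CFM mixes two procedures. Part$_{\rm main}$ follows the rules, but we control its privacy loss only on outputs that are nearly typical for the data. Part$_{\rm guard}$ is inaccurate, but private on all outputs. We arrange that the guard dominates the mixture wherever control of the main part ends.

### 5.1 Basic Notations

We assume $\gamma\le1/100$ and prove $(1+22\gamma)$-privacy and $8\gamma$-faithfulness. Rescaling $\gamma$ then gives Theorem 1.

Put $D=md$, $L=w/\Lambda$ and $\rho_i=E_i/L$. The *mass* of a group is $\rho(S)=\sum_{i\in S}\rho_i$, so moderation reads $\mathrm{Cap}_W(S)\le\rho(S)$. Set
$$C=\frac{6D}{\gamma^2},\quad \tau=\frac{\gamma^2}{2\Lambda},\quad s_0=\frac{\tau^2}{60C^3},\quad \eta=\frac{\tau s_0}{30},\quad s_1=\Big\lceil\frac{64CD^2}{\tau^2}\Big\rceil,\quad K=\Big\lceil\frac{9C}{\eta\tau}\Big\rceil.$$
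These numbers and their reciprocals are polynomially bounded in $\Lambda D/\gamma$. "For large $w$" refers to an inequality that follows from $w\ge\Theta\ln(2n)$ when $c_1$ is large enough. We also take $c_1$ large enough that the slack is at most $\eta$.

Let $\ell=\lceil w/(\gamma K)\rceil$, $b=K\ell$ and $B=s_0L$. For large $w$ we have $w/\gamma\le b\le2w/\gamma$, and so
$$9C\ell/\eta\le\tau b\le\gamma L,\qquad 30\eta b\le\gamma B.\tag{2}$$

With a uniformly random offset, CFM alternates *blocks* of $b$ slots with gaps of $w$ slots. In the gaps it publishes $\bot$. No window meets two blocks. A short first block is run as a prefix of a full one.

A block has $K$ *rounds* of $\ell$ slots. It may *halt*, after which it publishes $\bot$ until its end. In each block, with fresh secret coins, CFM runs Part$_{\rm guard}$ with probability $\gamma$ and Part$_{\rm main}$ otherwise.

Let $e_{i,t}\in\mathbb R^D$ be the unit vector indexed by the class and current value of $u_i$. Define
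$$c_t=\sum_i\rho_ie_{i,t},\qquad c_t^{-S}=\sum_{i\notin S}\rho_ie_{i,t}.$$
Lemmas 1–6 below are proved in Appendices 8.1–8.6.

### 5.2 Smoothing and Typical Rounds

**Lemma 1.** For each moderate rule $W_t$ there are distributions $P_t(\cdot\mid v)$ and $Q_{t,S}(\cdot\mid v)$, $v\in\mathbb R^D$, with the following properties. The second depends on $S$ only through its class sizes.

(a) $\mathrm{TV}(P_t(\cdot\mid c_t),W_t(x_t))\le\gamma$.

(b) Each function $P_t(y\mid\cdot)$ is either identically zero, or positive with $|\partial_j\ln P_t|\le C$ and $|\partial_j\partial_k\ln P_t|\le2C^2$. Moreover, $\sum_y\nabla P_t(y\mid v)=0$ and $Q_{t,S}(y\mid v)\le e^{C\|v-v'\|_1}Q_{t,S}(y\mid v')$.

(c) The logarithm of $P_t(y\mid c_t)/Q_{t,S}(y\mid c_t^{-S})$ is at most $C\rho(S)+\ln(1/\eta)$. Its mean under $P_t(\cdot\mid c_t)$ is at most $\mathrm{Cap}_t(S)+2\eta$.

For one round with data $x$ and outputs $y$, write
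$$P(y\mid x)=\prod_tP_t(y_t\mid c_t),\qquad Q_S(y\mid x)=\prod_tQ_{t,S}(y_t\mid c_t^{-S}).$$
The *score* of $u_i$ is $z_i=\frac1\ell\sum_t\langle\nabla\ln P_t(y_t\mid c_t),e_{i,t}\rangle$. It measures how strongly her values align with the noise.

**Definition 6 (Typical Round).** A pair $(x,y)$ with $P(y\mid x)>0$ is *typical* if

- (T1) $|z_i|\le\tau/2$ for every $i$, and
- (T2) $P(y\mid x)\le\exp\big(\sum_t\mathrm{Cap}_t(S)+5\eta\ell\big)\,Q_S(y\mid x)$ whenever $\rho(S)\le s_1$.

**Lemma 2.** If each $y_t$ is drawn from $P_t(\cdot\mid c_t)$, with adaptively chosen moderate rules, then $(x,y)$ is typical with probability at least $1-\gamma/K$.

### 5.3 The Guard

Within a round, assign each group the price
$$A(S)=\tau\ell\rho(S)+\min_{S'\subseteq S}\Big[\sum_t\mathrm{Cap}_t(S')+2C\ell\rho(S\setminus S')\Big].$$
Let $\Delta(x,x')$ be the set of users whose data differ in the round, and define
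$$H(y\mid x)=\max_{x':\,(x',y)\text{ typical}}P(y\mid x')\,e^{-A(\Delta(x,x'))}.$$
Empty maxima are zero.

**Lemma 3.** There is a zero-delay sampler for a round, which may halt early. It completes the round with outputs $y$ with probability $\mu H(y\mid x)$, for a constant $\mu\in[e^{-9\eta\ell},1]$. Changing the data of $u_i$ changes $H$, and the probability of every halted history, by at most a factor $e^{\gamma E_i}$.

We now connect the rounds. Fix the outputs, and hence the rules and requirements. Write $P^r(x)$, $H_r(x)$, $A_r$ and $z_{i,r}$ for the objects of round $r$. Call $x'$ *$j$-typical* if each of its first $j$ rounds is typical.

For a set $\mathcal S$ of user–round pairs, let $\mathcal S_r$ be its users in round $r$. Let $\mathrm{cost}(\mathcal S)$ be the least total budget of a family of requirements that contains, for each $(i,r)\in\mathcal S$, a window of $u_i$ meeting round $r$. Cost is monotone and subadditive, and it is known once the relevant rounds have ended. The users occurring in $\mathcal S$ have mass at most $\mathrm{cost}(\mathcal S)/L$.

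For $\mathcal S\subseteq[n]\times[j]$, define the potential
$$\Phi_j(\mathcal S)=\max_{\mathcal T\subseteq[n]\times[j]}\Big[\sum_{r\le j}A_r(\mathcal T_r)-(1+2\gamma)\,\mathrm{cost}(\mathcal T\setminus\mathcal S)\Big].$$
It replaces the per-user accounts of budget division by one account for each schedule of groups.

**Lemma 4.** Let $\mathcal S_{<j}$ be the restriction of $\mathcal S$ to the rounds before $j$. Then

(a) $\Phi_j(\mathcal S)\ge\Phi_{j-1}(\mathcal S_{<j})+A_j(\mathcal S_j)$;

(b) $|\Phi_j(\mathcal S)-\Phi_j(\mathcal S')|\le(1+2\gamma)\,\mathrm{cost}(\mathcal S\triangle\mathcal S')$;

(c) $\Phi_j(\mathcal S)\le(1+2\gamma)\,\mathrm{cost}(\mathcal S)+\eta b$.

Part (c) is the only place where the capacity condition is used.

Let $\Delta_j(x,x')$ consist of the pairs $(i,r)$, $r\le j$, on which $x$ and $x'$ differ. Put $F_0=1$ and
$$F_j(x)=\max_{x'\ j\text{-typical}}\ e^{-\Phi_j(\Delta_j(x,x'))}\prod_{r\le j}P^r(x').$$
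Lemma 4(a) gives $F_j\le F_{j-1}H_j$, so the following procedure is well defined.

> **Algorithm 1: Part$_{\rm guard}$**
> 1. Draw $J$ uniformly from $[K]$.
> 2. In each round $j<J$, run the sampler of Lemma 3. If it completes the round, continue with probability $\gamma F_j/(F_{j-1}H_j)$. In all other cases, halt.
> 3. In round $J$, draw each output from $P_t(\cdot\mid c_t)$. Then halt.

An *outcome* $o$ of a block is its list of outputs before halting. Let $G(o\mid x)$ be its probability under the guard.

**Lemma 5.** Neighbors for a requirement $(i,I,\mathcal E)$ satisfy $G(o\mid x)\le e^{(1+6\gamma)\mathcal E}G(o\mid\tilde x)$. If $o$ consists of $j\ge1$ complete rounds, then $G(o\mid x)\ge e^{-10\eta b}F_{j-1}(x)P^j(x)$.

### 5.4 The Main Procedure

The main procedure retires users with large scores. It also halts when the outputs move too far from typicality, as measured by
$$\beta_j(x)=\min_{x'\ j\text{-typical}}\mathrm{cost}(\Delta_j(x,x'))\in[0,\infty].$$
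We have $0=\beta_0\le\beta_1\le\cdots$. Each $\beta_j$ changes by at most $\mathcal E$ between neighbors for $(i,I,\mathcal E)$. Define
$$\varphi(\beta)=\frac1{1+(\gamma/K)e^{\gamma\beta/K}},\qquad \psi(\beta)=e^{-(1+10\gamma)(\beta-\eta b)_+},\qquad h(\beta)=\mathrm{clip}(2-\beta/B).$$

> **Algorithm 2: Part$_{\rm main}$.** In round $j=1,\dots,K$:
> 1. Give $u_i$ the weight $\theta_{i,j}=\min_{r<j}\mathrm{clip}(2-|z_{i,r}|/\tau)$, with $\theta_{i,1}=1$.
> 2. At each slot, draw the output from $P_t(\cdot\mid v_t)$, where $v_t=\sum_i\rho_i\theta_{i,j}e_{i,t}$.
> 3. If $j<K$, continue with probability $p_j=\varphi(\beta_j)h(\beta_j)\psi(\beta_j)/\psi(\beta_{j-1})$, and otherwise halt. Put $p_K=0$.

Scores are always computed at $c_t$, not at $v_t$. The factor $\psi$ makes the main part fade faster than the guard. The factor $\varphi$ makes halting almost certain before $\psi$ starts to act, so that halting reveals little.

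Let $R_j(x)$ be the product of $P_t(y_t\mid v_t)$ over the first $j$ rounds. Call $x$ *$j$-close* if it can be made $(j-1)$-typical by changing users of total mass at most $3s_0$. This holds in particular when $\beta_{j-1}(x)\le3B$.

**Lemma 6.** Suppose that $x$ and $\tilde x$ are $j$-close and differ only in the data of $u_i$, where $\rho_i\le3s_0$. Then $R_j(x)\le e^{7\gamma E_i}R_j(\tilde x)$.

### 5.5 Analysis

**Time Cost Analysis.** CFM takes maxima over databases and suprema over future rules. We specify it as a sequence of conditional distributions and claim no bound on its running time. The exponent $c_1$ is large and has not been optimized.

**Privacy Analysis.** Fix neighbors $x,\tilde x$ for $(i,I,\mathcal E)$, and condition on the offset. Given the earlier outputs, a block depends only on its own data. It therefore suffices to treat the one block that meets $I$. An unfinished block is a disjoint union of complete outcomes, obtained by continuing with constant rules.

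Let $N(o\mid x)$ be the probability of an outcome under the main procedure, and let $\mathcal M=(1-\gamma)N+\gamma G$. We prove
$$\mathcal M(o\mid x)\le e^{(1+22\gamma)\mathcal E}\mathcal M(o\mid\tilde x).\tag{3}$$

If $N(o\mid x)=0$, this follows from Lemma 5. Otherwise $o$ consists of $j\ge1$ complete rounds and $\beta_{j-1}(x)<2B$. The ratios of $\psi$ telescope, so
$$N(o\mid x)=U(x)\prod_{1\le r<j}h(\beta_r),\qquad U(x)=R_j(x)\,\psi(\beta_{j-1})\,(1-p_j)\prod_{1\le r<j}\varphi(\beta_r).$$
The same formula holds for $\tilde x$.

*Step 1: the guard dominates.* Suppose that $\beta=\beta_{j-1}(x)\le3B$. Take a minimizer $x'$ in its definition, and let $x'$ agree with $x$ in round $j$. The users on which they differ satisfy $\sum E_i\le\beta$, and so have mass at most $3s_0$. Change them one at a time. Every intermediate stream is $j$-close, so Lemma 6 gives $R_j(x)\le e^{7\gamma\beta}R_j(x')$.

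All weights for $x'$ equal one. By the definition of $F_{j-1}$ and Lemma 4(c),
$$R_j(x')=P^j(x)\prod_{r<j}P^r(x')\le e^{(1+2\gamma)\beta+\eta b}F_{j-1}(x)P^j(x).$$
Now use Lemma 5 and $\psi(\beta)\le e^{-(1+10\gamma)\beta+2\eta b}$. We obtain
$$U(x)\le e^{13\eta b-\gamma\beta}\,G(o\mid x).\tag{4}$$

*Step 2: large budgets.* Let $\mathcal E\ge B$. By (4) and Lemma 5,
$$\mathcal M(o\mid x)\le e^{13\eta b}G(o\mid x)\le\gamma^{-1}e^{13\eta b}e^{(1+6\gamma)\mathcal E}\mathcal M(o\mid\tilde x).$$
For large $w$, (2) gives $\gamma^{-1}e^{13\eta b}\le e^{\gamma B}\le e^{\gamma\mathcal E}$. This proves (3).

*Step 3: $U$ is stable for small budgets.* Let $\mathcal E<B$. Then $\rho_i<s_0$ and $\beta_{j-1}(\tilde x)<3B$, so Lemma 6 applies.

We claim that $\ln(1-p_j)$ changes by at most $3\gamma\mathcal E$. If $j=K$ or $\beta_j=\infty$, then $p_j=0$ for both streams. Otherwise regard $p_j$ as a continuous, piecewise smooth function on the convex region $0\le\beta_{j-1}\le\beta_j$.

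- Where $\beta_j\le\eta b$, we have $p_j=\varphi(\beta_j)$, and $\ln(1-p_j)$ has slope at most $\gamma/K$.
- Where $\beta_j\ge\eta b$, we have $p_j\le\varphi(\beta_j)\le\gamma$ for large $w$. The absolute partial derivatives of $p_j$ sum to at most $\gamma(\gamma/K+1/B+2+20\gamma)$. For large $w$, this is at most $3\gamma(1-\gamma)$.

This proves the claim. Adding the contributions of the four factors of $U$ gives
$$\ln\frac{U(x)}{U(\tilde x)}\le\big(7\gamma+(1+10\gamma)+3\gamma+\gamma\big)\mathcal E=(1+21\gamma)\mathcal E.$$

*Step 4: the guard absorbs the cutoff.* If $\beta_{j-1}(\tilde x)\le B$, then $N(o\mid\tilde x)=U(\tilde x)$, and (3) follows from Step 3 and Lemma 5.

Otherwise, (4) for $\tilde x$ and (2) give $U(\tilde x)\le e^{-\gamma B/2}G(o\mid\tilde x)$. The product of the factors $h$ changes by at most $K\mathcal E/B$. For large $w$ we have $(K/B)e^{-\gamma B/2}\le\gamma^2$, and hence
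$$N(o\mid x)\le e^{(1+21\gamma)\mathcal E}\big(N(o\mid\tilde x)+\gamma^2\mathcal E\,G(o\mid\tilde x)\big).$$
With Lemma 5 and $\gamma G\le\mathcal M$, this gives $\mathcal M(o\mid x)\le e^{(1+21\gamma)\mathcal E}(1+\gamma\mathcal E)\mathcal M(o\mid\tilde x)$, which implies (3).

**Utility Analysis.** Condition on the offset and on the outputs before a block. Compare CFM with the ideal run that always draws from $P_t(\cdot\mid c_t)$.

While all completed rounds are typical, every weight is one and $\beta_j=0$. The main procedure then follows the ideal run and continues with probability at least $1-\gamma/K$. By Lemma 2, the two runs can be coupled to agree on the whole block with probability at least $1-3\gamma$.

Apply this bound to the outputs through slot $t$ and to those through slot $t-1$. It follows that replacing $r_t$ by a fresh draw from $P_t(\cdot\mid c_t)$ changes the law by at most $6\gamma$. Lemma 1(a) adds $\gamma$, and slot $t$ lies in a gap with probability at most $\gamma$. Thus CFM is $8\gamma$-faithful. This completes the proof of Theorem 1. $\square$

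## 6 Comparison with Budget Division

A *budget-division mechanism* draws a message $o_t$ at each slot, using only $x_t$ and the earlier messages. The messages so far determine $r_t$ and charges $\epsilon_{i,t}\ge0$. Changing $x_{i,t}$ changes the conditional probability, or density, of $o_t$ by at most a factor $e^{\epsilon_{i,t}}$. The mechanism *uses budget* $\mathcal E'$ if each user's charges over any $w$ consecutive slots always sum to at most $\mathcal E'$. The distribution and absorption mechanisms of [1, 2] have this form.

We return to Example 1. Values are bits, there is one class, and every user requires budget $\mathcal E\le1$ on every window of length $w$. Requests arrive online. Let $\nu_t$ be their number in the $w$ slots ending at $t$. At a request, $W_t$ adds Gaussian noise with standard deviation
$$\sigma_t=2\max(\nu_t,w^{1-c_0})/\mathcal E$$
to the count and rounds to an integer. Here $c_0=1/(4c_1)$. At other slots, $W_t$ is constant.

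**Theorem 3.** Let $0<\gamma\le1/10$, $w\ge(4/\gamma)^{1/c_0}$ and $14w/\mathcal E\le n\le e^{\sqrt w}/2$.

(a) One mechanism is $1$-private and $\gamma$-faithful for every sequence of requests.

(b) If every slot has a request, any $\gamma$-faithful budget-division mechanism uses budget at least $(c_0/56)\,\mathcal E\ln w$.

*Proof.* (a) We apply Theorem 1 with budgets and floors $\mathcal E/(1+\gamma)$. The count of $k$ users has variance at most $k^2/4$. The Gaussian capacity formula [17] therefore gives, for $|S|=k$,
$$\mathrm{Cap}_t(S)\le\tfrac12\ln\Big(1+\frac{k^2}{4\sigma_t^2}\Big)\le\frac k{4\sigma_t}.$$
So the instance is $\Lambda$-moderate with $\Lambda=w^{c_0}$. Also $\Theta\le\sqrt w$, which gives $w\ge\Theta\ln(2n)$.

To check (1), cut time into periods of $w$ slots. Suppose that the groups $S_t$ in one period have a union of size $k$. The $j$-th request of the period has $\sigma_t\ge2j/\mathcal E$. The period therefore contributes at most
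$$\frac12\int_0^\infty\ln\Big(1+\frac{k^2\mathcal E^2}{16u^2}\Big)du=\frac{\pi k\mathcal E}8\le\frac{k\mathcal E}{2(1+\gamma)}.$$
A window meets at most two periods. Each user thus adds at least $\mathcal E/(2(1+\gamma))$ to the right side of (1) for every period in which she occurs. Hence (1) holds with $\delta=0$.

(b) Let $k_t=\lceil6\sigma_t\rceil\le7\sigma_t\le n$. Independently at each slot $t\le w$, draw a uniform group $S_t$ of size $k_t$ and a fair bit $\chi_t$. Give the members of $S_t$ the value $\chi_t$, and everyone else zero.

Let $\mathcal L$ be the event that $r_t$ is a number at most $k_t/2$. Gaussian tails and faithfulness give $\Pr[\mathcal L\mid\chi_t=0]\ge0.89$ and $\Pr[\mathcal L\mid\chi_t=1]\le0.11$. Changing the members of $S_t$ one at a time shows that
$$\Pr\Big[\mathcal L,\ \sum_{i\in S_t}\epsilon_{i,t}\le1\ \Big|\ \chi_t=0\Big]\le0.11e.$$
Given $\chi_t=0$, the charges to $S_t$ therefore exceed one with probability at least $1/2$. Under the same conditioning, the messages through slot $t$ are independent of $S_t$. So the expected average charge at slot $t$ is at least $1/(4k_t)$. Summing over $t$,
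$$\mathcal E'\ge\sum_{t\le w}\frac{\mathcal E}{56\max(t,w^{1-c_0})}\ge\frac{c_0}{56}\,\mathcal E\ln w.\qquad\square$$

## 7 Conclusion

For long windows declared in time and for moderate histogram rules, the capacity condition suffices for online feasibility, up to a factor $1+\gamma$ in the budgets and distance $\gamma$ per slot. For non-adaptive instances with a fixed finite output set, it is asymptotically exact. It lets groups of different sizes share one budget, which per-slot charges cannot do. Efficient implementation, releases that consume a large part of a budget at once, and windows declared after they begin remain open.

## 8 Appendix

### 8.1 Proof for Lemma 1

We omit the index $t$. We use the redundancy–capacity theorem [18]: if a channel with finitely many inputs has capacity $\kappa$, then some distribution $Q$ satisfies $\mathrm{KL}(W(x)\|Q)\le\kappa$ for every input $x$. So for each assignment $u$ to the users outside $S$, we can fix $Q_S^0(u)$ with $\mathrm{KL}(W(x)\|Q^0_S(u))\le\mathrm{Cap}(S)$ for every completion $x$ of $u$.

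Let class $g$ have $n_g$ users, each of mass $\rho_g$, of whom $k_g$ lie in $S$. Given $v\in\mathbb R^D$, form a sorted list with $\max(0,\lfloor v_{g,a}/\rho_g+1/2\rfloor)$ copies of each value $a$. Append infinitely many copies of $d$. Let $\pi(v)$ assign the first $n_g$ entries to class $g$. Let $\pi_S(v)$ assign the first $n_g-k_g$ entries to its users outside $S$.

Let $Z\in\mathbb R^D$ have independent centered logistic coordinates of scale $1/C$. Define
$$P(\cdot\mid v)=\mathbb E\,W(\pi(v+Z)),\qquad Q_S(\cdot\mid v)=(1-\eta)\,\mathbb E\,Q^0_S(\pi_S(v+Z))+\eta P(\cdot\mid v).$$

(a) Suppose that two databases differ only on $S$. The uniform input on these two, together with Pinsker's inequality, shows that their output laws have TV distance at most $\sqrt{2\,\mathrm{Cap}(S)}\le\sqrt{2\rho(S)}$.

Rounding to a nearest integer at most doubles absolute value. One insertion or deletion in a list replaces at most one element of the multiset of its first $n_g$ entries. Thus, up to permutations within classes, $\pi(c+Z)$ differs from $x$ on mass at most $2\|Z\|_1$. Since $\mathbb E\|Z\|_1=2D\ln2/C$, the distance in (a) is at most $\sqrt{8D\ln2/C}\le\gamma$.

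(b) The density $f$ of $Z$ satisfies $|\partial_jf|\le Cf$ and $|\partial_j\partial_kf|\le C^2f$. Differentiating the convolutions gives all the claims.

(c) The pointwise bound follows from $Q_S\ge\eta P$, part (b), and $\|c-c^{-S}\|_1=\rho(S)$.

In class $g$, the list for $c+Z$ arises from the list for $c^{-S}+Z$ by at most $k_g$ insertions. Its first $n_g$ entries therefore contain the first $n_g-k_g$ entries of the latter list. So, up to permutations within classes, $\pi(c+Z)$ is a completion of $\pi_S(c^{-S}+Z)$. Joint convexity of relative entropy bounds the mean by $\mathrm{Cap}(S)-\ln(1-\eta)\le\mathrm{Cap}(S)+2\eta$. $\square$

### 8.2 Proof for Lemma 2

We first reduce the number of groups by sampling. Put $M=\lceil D(Cs_1/\eta)^2\rceil$. Let $\Omega$ be the set of indices $\omega=(k,i_1,\dots,i_M)$, where $k$ is a vector of class sizes and $i_1,\dots,i_M$ are users. Then $|\Omega|\le(n+1)^{m+M}$. With $s=\sum_gk_g\rho_g$, define
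$$Q^\omega(y\mid x)=\prod_tQ_{t,k}\Big(y_t\ \Big|\ c_t-\frac sM\sum_{q\le M}e_{i_q,t}\Big).$$

Given $S$ of mass $0<s\le s_1$, sample $M$ of its members independently with probabilities $\rho_i/s$. At each slot, the displayed argument has expected $\ell_1$ distance at most $s\sqrt{D/M}\le\eta/C$ from $c_t^{-S}$. Some sample achieves this bound on average over the round. By Lemma 1(b), there is an index $\omega(x,S)$ with the class sizes of $S$ such that
$$e^{-\eta\ell}Q_S(y\mid x)\le Q^{\omega(x,S)}(y\mid x)\le e^{\eta\ell}Q_S(y\mid x).\tag{5}$$
The index depends on neither the rules nor $y$. For empty $S$, any tuple of users works.

For (T1), the summands of $\ell z_i$ are martingale differences bounded by $C$. By Azuma's inequality, (T1) fails with probability at most $2n\exp(-\tau^2\ell/(8C^2))$.

For (T2), fix $S$ of mass at most $s_1$. Let $X_t$ be the log-ratio in Lemma 1(c), and let $a=Cs_1+\ln(1/\eta)$. Conditionally on the past, $X_t\le a$ and $\mathbb Ee^{-X_t}\le1$. Since $u^2\le e^{-u}$ for $u\le0$, we get $\mathbb EX_t^2\le a^2+1\le2a^2$.

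Take $\lambda=\eta/(4a^2)$ and use $e^u\le1+u+u^2$ for $u\le1$. Conditionally on the past,
$$\mathbb E\,e^{\lambda(X_t-\mathrm{Cap}_t(S)-2\eta)}\le e^{2\lambda^2a^2}.$$
Hence $\sum_t(X_t-\mathrm{Cap}_t(S))>3\eta\ell$ has probability at most $\exp(-\eta^2\ell/(8a^2))$.

Take a union bound over one representative group for each value of $\omega(x,S)$. Groups with the same index have equal capacities, and by (5) their products $Q_S$ differ by at most a factor $e^{2\eta\ell}$. So (T2) fails with probability at most $|\Omega|\exp(-\eta^2\ell/(8a^2))$. For large $w$, the two failure probabilities sum to at most $\gamma/K$. $\square$

### 8.3 Proof for Lemma 3

The definition of $A$ and monotonicity of capacity give $A(S)\le A(S\cup\{i\})\le A(S)+3C\ell\rho_i$. So changing $u_i$ changes $H$ by at most a factor $e^{3C\ell\rho_i}$.

We next bound $H$. Let $(x',y)$ be typical, and let $S=\Delta(x,x')$. If $\rho(S)\le s_1$, let $S'$ attain the minimum in $A(S)$. Apply (T2) to $S'$, use Lemma 1(b) to pass from $x'$ to $x$, and then use (5). This yields
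$$P(y\mid x')e^{-A(S)}\le e^{5\eta\ell}Q_{S'}(y\mid x)\le e^{6\eta\ell}Q^{\omega(x,S')}(y\mid x).$$

Otherwise $\rho(S)\in(k-1,k]$ for an integer $k>s_1$. Let $\bar P_{t,k}(y_t)$ be the supremum of $P_t(y_t\mid v)$ over $\|v-c_t\|_1\le2k$. This ball has a $1/C$-net with at most $(1+4Ck)^D$ points. Using $\ln(1+u)\le\sqrt u$ and the choice of $s_1$,
$$\sum_{y_t}e^{-\tau(k-1)}\bar P_{t,k}(y_t)\le e^{1-\tau(k-1)}(1+4Ck)^D\le e^{-\tau k/2}.$$
Combining the two cases,
$$H(y\mid x)\le e^{6\eta\ell}\sum_{\omega\in\Omega}Q^\omega(y\mid x)+\sum_{k>s_1}\prod_te^{-\tau(k-1)}\bar P_{t,k}(y_t).\tag{6}$$

Number the slots of the round $1,\dots,\ell$. Define functions of the rules, data and outputs so far by
$$V_\ell=H,\qquad V_{t-1}=\sup_{W_t\text{ moderate},\ x_t}\ \sum_{y_t}V_t.$$
In every product in (6), factor $t$ depends only on $(W_t,x_t,y_t)$. Summing backward shows that all $V_t$ are finite and that, for large $w$,
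$$V_0\le e^{6\eta\ell}|\Omega|+\sum_{k>s_1}e^{-\tau k\ell/2}\le e^{7\eta\ell}.$$
Replace $V_0$ by $e^{7\eta\ell}$. Sums and suprema preserve multiplicative bounds, so changing $u_i$ changes each $V_t$ by at most a factor $e^{3C\ell\rho_i}$.

At slot $t$, the sampler outputs $y_t$ with probability $(1-\eta)V_t/V_{t-1}$, and halts with the remaining probability. A completed round has probability $\mu H$, where $\mu=(1-\eta)^\ell e^{-7\eta\ell}\ge e^{-9\eta\ell}$.

A history that halts at slot $t$ has probability
$$(1-\eta)^{t-1}\frac{V_{t-1}}{V_0}\big(1-(1-\eta)q\big),\qquad q=\frac{\sum_{y_t}V_t}{V_{t-1}}\in[0,1].$$
If $V_{t-1}=0$, the history is impossible for all data. Otherwise, changing $u_i$ changes $q$ by at most a factor $e^{6C\ell\rho_i}$, and hence by at most $6C\ell\rho_i$ additively. The last factor is at least $\eta$. So the logarithm of the probability changes by at most $9C\ell\rho_i/\eta$, which is at most $\gamma E_i$ by (2). $\square$

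### 8.4 Proof for Lemma 4

For (a), take a maximizer $\mathcal T$ for $\Phi_{j-1}(\mathcal S_{<j})$ and add $\mathcal S_j\times\{j\}$ to it. This leaves $\mathcal T\setminus\mathcal S$ unchanged. Part (b) follows from monotonicity and subadditivity of cost.

For (c), subadditivity reduces the claim to
$$\sum_rA_r(\mathcal T_r)\le(1+2\gamma)\kappa+\eta b,\qquad\text{where }\kappa=\mathrm{cost}(\mathcal T)<\infty.$$
Choose requirements attaining $\kappa$. Let $S'_r$ consist of the users in $\mathcal T_r$ who have a chosen window containing all of round $r$. Use $S'_r$ in the definition of $A_r(\mathcal T_r)$, and bound the three resulting terms.

- Condition (1), with $S_t=S'_r$ throughout round $r$, bounds the capacities by $\kappa+\eta b$.
- A window meets at most two rounds without containing them, and a window of $u_i$ costs at least $L\rho_i$. So $2C\ell\sum_r\rho(\mathcal T_r\setminus S'_r)\le4C\ell\kappa/L\le\gamma\kappa$.
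- Finally, $\tau\ell\sum_r\rho(\mathcal T_r)\le\tau b\kappa/L\le\gamma\kappa$.

The last two bounds use (2). $\square$

### 8.5 Proof for Lemma 5

For every $x'$, the requirement $(i,I,\mathcal E)$ covers the symmetric difference of $\Delta_j(x,x')$ and $\Delta_j(\tilde x,x')$. By Lemma 4(b), $F_j$ changes by at most a factor $e^{(1+2\gamma)\mathcal E}$.

Given $J\ge j$, the guard reaches round $j$ with prescribed outputs with probability $(\gamma\mu)^{j-1}F_{j-1}$. Thus $G(o\mid x)$ is a nonnegative combination, with data-independent coefficients, of terms of three kinds. Each is $F_{j-1}$ times one of the following.

- The probability of a halted history of the sampler. By Lemma 3, its logarithm changes by at most $\gamma\mathcal E$.
- $P^j$, whose logarithm changes by at most $2C\ell\rho_i\le\gamma\mathcal E$.
- $H_j(1-\gamma q)$, where $q=F_j/(F_{j-1}H_j)\in[0,1]$. Here $q$ changes by at most $(2+5\gamma)\mathcal E$. So $\ln(1-\gamma q)$ changes by at most $3\gamma\mathcal E$, while $\ln H_j$ changes by at most $\gamma\mathcal E$.

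A term that vanishes for one stream vanishes for both. This proves the first claim.

For the second, keep only the term with $J=j$. Its coefficient is at least $K^{-1}(\gamma\mu)^K$, which is at least $e^{-10\eta b}$ for large $w$. $\square$

### 8.6 Proof for Lemma 6

We may assume that $R_j$ is positive, since otherwise it vanishes for all data. Tildes denote quantities for $\tilde x$.

Let $S$ be a set of mass at most $3s_0$ whose change makes $x$ $(j-1)$-typical. This change moves each $c_t$ by at most $6s_0$ in $\ell_1$. By (T1) and Lemma 1(b), users outside $S$ have absolute scores at most $\tau/2+12C^2s_0\le\tau$ before round $j$. Their weights are therefore one through round $j$, and $\|v_t-c_t\|_1\le3s_0$. The same holds for $\tilde x$ with a set $\tilde S$.

For a user other than $u_i$, the scores under the two streams differ by at most $4C^2\rho_i$. Her weights therefore differ by at most $4C^2\rho_i/\tau$, and they differ only if she is in $S\cup\tilde S$. So in round $r\le j$,
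$$v_t-\tilde v_t=\rho_i(\theta_{i,r}e_{i,t}-\tilde\theta_{i,r}\tilde e_{i,t})+\xi_t,\qquad\|\xi_t\|_1\le24C^2s_0\rho_i/\tau.$$

The segment from $v_t$ to $\tilde v_t$ lies within $9s_0$ of both $c_t$ and $\tilde c_t$. On this segment, $\nabla\ln P_t(y_t\mid\cdot)$ is within $18C^2s_0$ of its values at those two points, in the maximum norm. Apply the mean value theorem and sum over the slots:
$$\ln\frac{R_j(x)}{R_j(\tilde x)}\le\rho_i\ell\sum_{r\le j}\big(\theta_{i,r}|z_{i,r}|+\tilde\theta_{i,r}|\tilde z_{i,r}|\big)+b\rho_i\Big(36C^2s_0+\frac{24C^3s_0}\tau\Big).$$

The last bracket is at most $\tau$. After the first round with $|z_{i,r}|>2\tau$, the weight of $u_i$ is zero. Hence $\sum_r\theta_{i,r}|z_{i,r}|\le2\tau K+C\le3\tau K$, and likewise for $\tilde x$. The total is at most $7\tau b\rho_i\le7\gamma E_i$. $\square$

### 8.7 Proof for Proposition 1

There is one class, and every user requires budget $1$ on every window of length $w$. Let $T\in\{1,w\}$, $a=8T$ and $n=ad^T$.

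For a cell $y$, let $\mathrm{gap}_y$ be the smallest count among the other cells minus the count of $y$. In slots $1,\dots,T$, the rule reports $y$ with probability $\mathrm{clip}(2\,\mathrm{gap}_y/a-1)$, and otherwise reports $0$. At most one cell has positive probability. Later rules are constant.

Fix the values outside a group of size $k$, and put $u=k/a$. Among the cells that some completion can report, take one with the largest count outside the group. Reporting it requires placing at least $a/2$ group members in each of the others. So there are at most $1+2u$ such cells.

Each output probability varies by at most $4u$ across completions. Capacity is at most $\ln\sum_y\max_xW(y\mid x)$, so
$$\mathrm{Cap}_t(S)\le\ln\big(1+4u(2+2u)\big)\le8u=k/T.$$
Charges of $1/T$ in each of the first $T$ slots fit every window. Hence the capacity condition holds with zero slack. For $T=w$, the instance is $1$-moderate and $\ln n=O(w)$. For $T=1$, we have $n=8d$.

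Now start from a stream in which exactly $a$ users follow each trajectory in $[d]^T$. Choose a trajectory $\zeta$ uniformly, and move its $a$ users to other cells in every slot $t\le T$. The rule then reports $\zeta_t$ with certainty.

For an $\alpha$-private mechanism, comparison with the starting stream gives $I(\zeta;r)\le\alpha a=8\alpha T$. For a $1/2$-faithful mechanism, independence of the $\zeta_t$ and Fano's inequality give $I(\zeta;r)\ge T(\tfrac12\ln d-\ln2)$. These bounds are incompatible when $d>4e^{16\alpha}$. $\square$
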